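# Moving pebbles to a path: the threshold for maximum movement is 3, with new bounds for connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of pebbles lies on an unweighted undirected graph and has to be relocated to form a communication network. We study how well the longest move can be minimized. When the pebbles must form a path between two given vertices, we determine the approximation threshold. There is a polynomial-time $(3+\varepsilon)$-approximation for every fixed $\varepsilon>0$, and no factor below $3$ is achievable unless $\mathsf P=\mathsf{NP}$. When all the pebbles must form a connected subgraph, we prove the same lower bound and give a $10$-approximation. The previous lower bound for both problems was $2$. We also show that the number of pebbles moved to reach connectivity is approximable within $O(\log n)$ on $n$-vertex graphs, which matches the known hardness.

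## 1 Introduction

Consider a team of robots with short-range radios, scattered over a network of corridors. To relay messages between two sites, some of them have to line up between those sites. To talk to each other, all of them have to form one connected group. If they move simultaneously, the time needed is the length of the longest trip.

We model the environment as a graph $G$ with $n$ vertices and the robots as $k$ pebbles. The two tasks are called Path-Max and Con-Max. The variant of the second that minimizes the number of moved pebbles is Con-Num. We write $c^*$ for the optimal measure.

**Related work.** Demaine et al. [4] introduced these problems. Berman, Demaine and Zadimoghaddam [2] gave constant-factor approximations for Con-Max and for connecting a constant number of fixed vertices, which includes Path-Max. Their constant for Con-Max is 136 (a figure quoted from memory). The known lower bound is $2$ [2, 4]. For Con-Num, the known bounds are $\Omega(\log n)$ and $O(k^\varepsilon)$ [4].

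Our starting point is the work of Bilò, Gualà, Leucci and Proietti [3]. They solved connectivity problems exactly on trees and obtained tight bounds for several other goals. Their summary table leaves the gaps for Con-Max and Con-Num on general graphs open. Other work concerns fixed-parameter tractability [5], the Euclidean setting [1], and collision-free motion [8].

Some of our ingredients have precedents. Shifting pebbles along paths and collecting spare pebbles around chosen centres go back to [2, 4]. The plan of finding a locally consistent walk by dynamic programming, and then repairing it, comes from [2]. Hamiltonian paths also underlie the factor-2 hardness in [4].

**Our results.** We first show that, for every fixed $M\ge1$, it is NP-hard to distinguish $c^*\le M$ from $c^*\ge3M$. This holds for both Path-Max and Con-Max, even on bipartite graphs.

We then match this bound for Path-Max, up to any fixed $\varepsilon>0$. A relaxation of Hall's condition gives a walk that can be filled with pebbles almost optimally, until it returns close to a much earlier part of itself. Such a return closes a long loop. We show that the pebbles of the loop pay for the shortcuts needed to continue.

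For Con-Max, the same tools give measure at most $(9+\varepsilon)c^*+1$, and also at most $10c^*$. We do not determine the threshold of this problem. The running times of these algorithms are polynomials of very high degree. Finally, a short reduction to prize-collecting Steiner trees settles Con-Num up to a constant factor.

Section 2 gives the definitions. Sections 3 and 4 treat paths and connectivity, and Section 5 concludes.

| Problem | Known | New |
|---|---|---|
| Path-Max | $2\le\rho=O(1)$ [2, 4] | $\mathbf{3\le\rho\le3+\varepsilon}$ |
| Con-Max | $2\le\rho=O(1)$ [2, 4] | $\mathbf{3\le\rho\le10}$ |
| Con-Num | $\rho=\Omega(\log n)$, $\rho=O(k^\varepsilon)$ [4] | $\mathbf{\rho=O(\log n)}$ |

*Table 1. Polynomial-time approximation ratios $\rho$ on general unweighted graphs. Lower bounds assume $\mathsf P\ne\mathsf{NP}$.*

## 2 Formal definitions

An instance consists of a connected, unweighted, undirected graph $G$, a set $P$ of $k$ pebbles, and an explicitly listed map $\sigma:P\to V(G)$ of start vertices. A solution is a map $\mu:P\to V(G)$. Neither map needs to be injective. The vertices of $\mu[P]$ are *occupied*. We consider two goals:

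- **Path:** given $s,t\in V(G)$, all vertices of some $s$–$t$ path are occupied.
- **Con:** the occupied vertices induce a connected subgraph.

The measure **Max** is $\max_p d(\sigma(p),\mu(p))$, where $d$ is the distance in $G$. The measure **Num** is $|\{p:\mu(p)\ne\sigma(p)\}|$.

Distances involving a pebble are measured from its start vertex, and distances between sets are minima. The case $c^*=0$ is easy to recognize, so we assume $c^*\ge1$.

A *walk* is a sequence $W=(w_0,\dots,w_\ell)$ with $d(w_i,w_{i+1})\le1$. It may therefore pause at a vertex. Its *positions* are $0,\dots,\ell$, and $|W|=\ell+1$. A *piece* $W[y,z]$ consists of the positions $y,\dots,z$, and is empty if $z=y-1$. A piece is *$R$-servable* if its positions can be assigned distinct pebbles, each within distance $R$ of the corresponding vertex.

## 3 Path motion problems

### 3.1 Hardness of Path-Max and Con-Max on bipartite graphs

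**Theorem 1.** *For every fixed integer $M\ge1$, and for both Path-Max and Con-Max, it is NP-hard to distinguish $c^*\le M$ from $c^*\ge3M$, even on bipartite graphs.*

*Proof.* Hamiltonian cycle is NP-complete on digraphs with all in-degrees and out-degrees at most two [9]. Split one vertex into a source $\alpha$ and a sink $\omega$. It is thus NP-complete to decide whether such a digraph $D$ has a Hamiltonian path from $\alpha$ to $\omega$. We may assume that $D$ is weakly connected. Let $N=|V(D)|$ and $L=2M$.

*Construction.* Take $4M+1$ copies of $D$, and add an arc from the sink of each copy to the source of the next. For each vertex $u$ of the resulting digraph, create the sequence of *colours*
$$(u,-L),\ (u,-L+1),\ \dots,\ (u,L+1).$$
The *word* of an arc $(u,u')$ is the sequence of $u$ followed by the sequence of $u'$.

We build a coloured graph $H$. It has a *hub* $[u,j]$ of colour $(u,0)$ for every $u$ and every $1\le j\le N$. Hubs are joined by *tracks*:

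- for each arc $(u,u')$ inside a copy and each $j<N$, there is a track from $[u,j]$ to $[u',j+1]$;
- for each arc between copies, there is one track from $[\omega,N]$ to the next $[\alpha,1]$.

A track is a path with new inner vertices, whose colours read the word of its arc from $(u,0)$ to $(u',0)$. We call this direction *forward*.

To obtain $G$, add a *home* vertex with one pebble for each colour occurring in $H$. Join it to each vertex of that colour by a new path of length $M$, called a *spoke*. Every vertex of $G$ belongs to a copy, determined by its colour or that of its spoke. Consecutive copies are joined by a single edge. Let $s$ be the hub $[\alpha,1]$ of the first copy, and $t$ the hub $[\omega,N]$ of the last.

The graph $G$ is connected. The parity of the second coordinate of the colours bipartitions $H$, and this bipartition extends along the spokes.

If $D$ has a Hamiltonian path, following it in every copy gives an $s$–$t$ path in $H$ that uses each occurring colour exactly once. Sending each pebble down the appropriate spoke solves both problems with measure $M$. We now show that a solution of measure less than $3M$ yields a Hamiltonian path.

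*Views.* For a vertex $v$ on a track and $|i|\le L$, let $\chi_v(i)$ be the colour $i$ places after that of $v$ in the word of the track's arc. For a hub $v$ of colour $(u,0)$, put $\chi_v(i)=(u,i)$, which agrees with all its tracks. Write $v'\sim v$ if $v',v\in V(H)$ have the same colour. Two facts follow from the construction.

- **(F1)** If $v'$ immediately follows $v$ on a track, then $\chi_{v'}(i)=\chi_v(i+1)$ for $-L\le i<L$. Hence a vertex at distance $j\le L$ from $v$ in $H$ has colour $\chi_v(i)$ for some $|i|\le j$.
- **(F2)** For $0\le j\le L$, the set $\{\chi_{v'}(\pm j):v'\sim v\}$ contains at most one colour other than $\chi_v(j)$ and $\chi_v(-j)$. Indeed, in one direction the colour does not depend on $v'$. In the other it depends only on a choice among at most two arcs.

Suppose $x$ lies on the spoke of $v\in V(H)$, at distance $\tau\in[0,M]$ from $v$. Define
$$\operatorname{View}(x)=\{\chi_v(i):|i|<2M-\tau\}\ \cup\ \{\chi_{v'}(i):v'\sim v,\ |i|<\tau\}.$$
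For a home vertex this does not depend on the choice of spoke.

The view of $x$ contains the colour of every pebble at distance less than $3M$ from $x$. This is clear for the colour of $v$. A shortest path from $x$ to any other home ends with a whole spoke, so the preceding part has length less than $2M$. That part first meets $H$ either at $v$, after $\tau$ steps, or at some $v'\sim v$, after $2M-\tau$ steps. It then stays in $H$, since an excursion through spokes costs $2M$. Now apply (F1).

*Counting.* In either problem, a solution of measure less than $3M$ has a connected set $S$ of occupied vertices meeting the first and last copies. For Con-Max, this is because the pebbles with the colours of $s$ and $t$ need more than $M+L$ steps to leave their copies.

Root a spanning tree of $G[S]$ at a vertex of $H$ in the first copy. Order $S$ so that parents precede children. A vertex *discovers* those colours of its view that occur in no earlier view. The root discovers at most $4M-1$ colours. Any other vertex $x$ discovers at most one:

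- Suppose $x$ is joined to its parent by an edge of $H$. By (F1), it can discover only $\chi_x(2M-1)$ if the step is forward, and only $\chi_x(1-2M)$ otherwise.
- Suppose it is joined by a spoke edge. Let $v$ be its nearest proper ancestor in $H$, at tree distance $j+1\le2M$. The tree path from $v$ to $x$ climbs one spoke and possibly descends another. In both cases, a colour in the view of $x$ but not of its parent has the form $\chi_{v'}(\pm j)$ with $v'\sim v$. Both colours $\chi_v(\pm j)$ are in the view of $v$, so (F2) applies. If $j=0$, then $x$ discovers nothing.

Call a non-root vertex *idle* if it discovers nothing. The vertices of $S$ hold distinct pebbles, so at least $|S|$ colours are discovered. Thus at most $4M-2$ vertices are idle, and one of the $4M-1$ inner copies has no idle vertex.

Follow a tree path from the root to the last copy as it crosses this inner copy. It enters in the forward direction. It never enters a spoke, because the first spoke vertex would be idle. Nor does it turn backward. Its first such turn would occur at a hub, between two vertices of the same colour $(u,-1)$. These have equal views, so the second would be idle.

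The path therefore visits hubs $[u_1,1],\dots,[u_N,N]$, where $u_1,\dots,u_N$ is a directed walk from $\alpha$ to $\omega$. For $j\ge2$, the vertex $2M-1$ steps before $[u_j,j]$ must discover $(u_j,0)$. Hence $u_j$ differs from $u_1,\dots,u_{j-1}$, and the walk is a Hamiltonian path. ∎

Taking $M$ large gives the following.

**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, neither problem admits a polynomial-time guarantee of $(3-\varepsilon)c^*+O(1)$ for any fixed $\varepsilon>0$.*

### 3.2 Approximability of Path-Max

Fix a constant $0<\delta\le1$. Our algorithms try every $M\in\{1,\dots,n\}$ as a guess for $c^*$ and keep the best solution found. Set
$$h=\lfloor\delta M\rfloor,\qquad a=M+2h.$$
Let $C$ be a positive integer, to be specified later. A piece is *straight* if $d(w_i,w_j)>2a$ for all its positions $i,j$ with $j-i\ge C$.

**Lemma 1.** *Let $r=\lceil C/(h+1)\rceil$. There is a family of walks, called* certified, *with these properties:*

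1. *Every $M$-servable walk is certified.*
2. *Every nonempty prefix of a certified walk is certified.*
3. *Every straight piece of a certified walk is $a$-servable.*
4. *A shortest certified walk from a given vertex to a given vertex set can be found, or shown not to exist, in time $(nk)^{2^{O(r)}}$.*

*Proof.* Put $b=h+1$. Divide the positions of a walk into consecutive blocks of size $b$, the last possibly smaller. Block $j$ has size $\beta_j$ and first vertex $v_j=w_{jb}$. Let $B_j$ be the set of pebbles within distance $M+h$ of $v_j$. For a set $J$ of blocks, define
$$\Phi(J)=\sum_{j\in J}\Bigg(\Big|B_j\setminus\bigcup_{i\in J,\ j-r\le i<j}B_i\Big|-\beta_j\Bigg).$$
The walk is *certified* if $\Phi(J)\ge0$ for every $J$. Observe that
$$\Phi(J)\ \ge\ \Big|\bigcup_{j\in J}B_j\Big|-\sum_{j\in J}\beta_j. \tag{1}$$
Equality holds if $B_i\cap B_j=\emptyset$ for all $i,j\in J$ with $j-i>r$.

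In an $M$-servable walk, the pebbles assigned to block $j$ belong to $B_j$. So (1) proves Property 1. Property 2 holds because a prefix only drops blocks and shrinks its last block.

For Property 3, take a set $Y$ of positions in a straight piece, and let $J$ be the set of blocks meeting $Y$. A pebble of $B_j$ is within distance $a$ of every vertex of block $j$. If $i,j\in J$ and $j-i>r$, then positions of $Y$ in these two blocks differ by more than $rb\ge C$. Straightness gives $B_i\cap B_j=\emptyset$. Thus (1) is an equality, and at least $|Y|$ pebbles are within distance $a$ of the vertices at positions $Y$. This is Hall's condition [6], so the required assignment exists. It can be found by bipartite matching.

For Property 4, note that certification depends only on the pairs $(v_j,\beta_j)$. Any sequence with the prescribed block sizes and $d(v_j,v_{j+1})\le b$ is realized by a walk. If $m$ is the last block, that walk can end at any vertex within distance $\beta_m-1$ of $v_m$.

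For each subset $Y$ of the last $r$ blocks up to $j$, let
$$f_j(Y)=\min\{\Phi(J):J\subseteq\{0,\dots,j\},\ J\cap(j-r,j]=Y\}.$$
The walk is certified exactly when all these values are nonnegative. In that case they lie in $\{0,\dots,rk\}$, since $f_j(Y)\le\Phi(Y)$.

The value $f_j(Y)$ is the minimum, over all $Y'$ with $Y'\setminus\{j-r\}=Y\setminus\{j\}$, of
$$f_{j-1}(Y')+\mathbf 1_{j\in Y}\Big(\big|B_j\setminus\textstyle\bigcup_{i\in Y'}B_i\big|-\beta_j\Big).$$
We can therefore use as a state the last $r$ vertices $v_i$ and the table $f_j$, indexed relative to $j$. There are at most $(n+1)^r(rk+1)^{2^r}$ states. Breadth-first search over full blocks, followed by trying every possible last block, finds a shortest certified walk. ∎

A straight piece $W[y,z]$ of a certified walk is a *lasso* if position $z+1$ exists and $W[y,z+1]$ is not straight. A lasso has a position $u$ with
$$y\le u\le z+1-C,\qquad d(w_u,w_{z+1})\le2a. \tag{2}$$
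The next lemma says that a lasso can reach any nearby vertex using only its own pebbles.

**Lemma 2.** *Let $C=6a+1$, and let $v$ be within distance $2a$ of a lasso $W[y,z]$. The pebbles that $a$-serve the lasso can occupy a walk from $w_y$ to $v$, each moving at most $3a$.*

*Proof.* First move each pebble to its assigned position, at cost at most $a$.

We use the following *slide*. Suppose $d(w_i,v')\le2a$, and choose a walk of exactly $2a$ steps from $w_i$ to $v'$. The pebbles at positions $i,\dots,i+2a$ can each advance $2a$ steps, through $w_i$, and occupy this entire walk. The same can be done with the pebbles at positions $i-2a,\dots,i$.

Choose $x\in[y,z]$ with $d(w_x,v)\le2a$. If $x+2a\le z$, slide the pebbles at $x,\dots,x+2a$ through $w_x$ towards $v$, and we are done.

Otherwise, take $u$ as in (2). Then
$$x-2a\ \ge\ z+1-4a\ \ge\ u+C-4a\ >\ u+2a.$$
Slide the pebbles at $u,\dots,u+2a$ through $w_u$ towards $w_{z+1}$. Slide those at $x-2a,\dots,x$ through $w_x$ towards $v$. The two groups are disjoint. The occupied vertices now lead from $w_y$ to $w_u$, across to $w_{z+1}$, backward along $W$ to $w_x$, and on to $v$. ∎

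**Theorem 2.** *For every fixed $0<\varepsilon\le1$, Path-Max is $(3+\varepsilon)$-approximable in time $(nk)^{2^{O(1/\varepsilon)}}$.*

*Proof.* Take $\delta=\varepsilon/6$ and $C=6a+1$, so that $r=O(1/\varepsilon)$. For $M=c^*$, an optimal path is $M$-servable. Lemma 1 therefore finds a certified walk $W=(w_0,\dots,w_\ell)$ from $s$ to $t$.

Start with $y=0$. If $W[y,\ell]$ is straight, move its serving pebbles onto it and stop. Otherwise its longest straight prefix $W[y,z]$ is a lasso. Let $x$ be the last position of $W$ whose vertex is within distance $2a$ of this lasso. By (2), $x>z$. Use Lemma 2 to occupy a walk from $w_y$ to $w_x$. Stop if $x=\ell$, and otherwise repeat with $y=x+1$.

By the choice of $x$, any two pieces used are at distance greater than $2a$. No pebble serves both, so all the moves are compatible. The occupied walks concatenate to a walk from $s$ to $t$. Each pebble moves at most $3a\le(3+\varepsilon)c^*$. ∎

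## 4 Connectivity motion problems

### 4.1 Approximability of Con-Max

We build a tree of straight pieces joined by short links. Each link needs spare pebbles. These will come from a loop, from a group of pebbles that no piece uses, or from small contributions by many children.

Besides $M=c^*$, we guess a vertex $o$ occupied in an optimal solution $\mu^*$. Guesses for which a step below fails are discarded, and we analyse the correct guess. Keep $h$ and $a$ as before, and set
$$\lambda=a+h,\qquad e=2h+1,\qquad \Lambda=2\lambda+1=2a+e,$$
$$K=\lceil\Lambda/e\rceil,\qquad C=e+K(\Lambda+2a).$$
Since $e\ge h+1>\delta M$, we have $K=O(1/\delta)$ and $r=O(1/\delta^2)$. Thus the algorithm of Lemma 1 runs in polynomial time.

A *cluster* is a set of $\Lambda$ pebbles, all within distance $2\lambda$ of a common vertex. Any two pebbles of a cluster are within distance $4\lambda$.

**Lemma 3.** *Either all pebbles are within distance $2\lambda$ of one vertex, or every pebble belongs to a cluster.*

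*Proof.* For a pebble $q$, choose a connected set $S\subseteq\mu^*[P]$ containing $\mu^*(q)$, of size $\min\{\Lambda,|\mu^*[P]|\}$. Some vertex is within distance $\lambda$ of all of $S$. It is within distance $\lambda+M\le2\lambda$ of every pebble sent to $S$. These are either all the pebbles, or at least $\Lambda$ pebbles including $q$. ∎

In the first case we gather all pebbles at that vertex. From now on we assume the second.

**Skeletons.** A *skeleton* $\mathcal A$ is a list of straight pieces of certified walks, beginning with the one-position piece $(o)$. Let $V(\mathcal A)$ be the set of vertices on its pieces.

Consider a certified walk $W=(w_0,\dots,w_\ell)$ from $o$. Let $y-1$ be its last position within distance $2a$ of $V(\mathcal A)$. We call $W[y,\ell]$ its *free suffix*. A skeleton grows only by appending a straight, possibly empty, prefix $W[y,z]$ of a free suffix. For the appended piece we record:

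- its *anchor*, a position on an earlier piece whose vertex is within distance $2a$ of $w_{y-1}$;
- its *parent*, the piece containing the anchor;
- its *link*, a walk of exactly $2a$ steps from the anchor to $w_{y-1}$;
- its *end* $w_z$, which for an empty piece is the last vertex of the link.

Links do not contribute to $V(\mathcal A)$. Distinct pieces are therefore more than $2a$ apart. By Lemma 1, they can all be $a$-served by distinct pebbles, which we call the *serving* pebbles.

**Phase 1.** Start with $\mathcal A=((o))$ and perform these steps.

1. Let $F$ be the set of pebbles at distance greater than $a$ from $V(\mathcal A)$. Greedily choose a maximal family $\mathcal X$ of disjoint clusters contained in $F$.
2. For each $X\in\mathcal X$, find a shortest certified walk from $o$ to a vertex within distance $a$ of $X$. Delete its last position and call the result $W_X$.
3. If some $W_X$ has a free suffix that is not straight, append the longest straight prefix of one such suffix to $\mathcal A$ and return to Step 1. The appended piece is a lasso.

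The walks in Step 2 exist because every path inside $\mu^*[P]$ is $M$-servable. Each $W_X$ is nonempty because $d(o,X)>a$, so it is certified. Each repetition enlarges $V(\mathcal A)$, so there are at most $n$ repetitions. Fix the final $\mathcal A$, $F$, $\mathcal X$ and walks $W_X$.

**Phase 2.** Start with $\mathcal B=\mathcal A$. Consider the clusters $X\in\mathcal X$ in nonincreasing order of $|W_X|$. If $d(X,V(\mathcal B))>a$, append to $\mathcal B$ the whole free suffix of $W_X$ with respect to $\mathcal B$. We call this piece a *stem*, and $X$ its *reserve*. The stem is straight, since it is contained in the free suffix with respect to $\mathcal A$.

**Lemma 4.** *At the end of Phase 2 the following hold.*

1. *The reserves are disjoint and contain no serving pebble of $\mathcal B$. Each reserve pebble is within distance $4\lambda+a+1$ of the end of its stem.*
2. *Every pebble is within distance $4\lambda+a$ of $V(\mathcal A)$, or within distance $8\lambda+a+1$ of a vertex or the end of some stem.*

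*Proof.* Let $X,X'\in\mathcal X$ satisfy $|W_{X'}|\le|W_X|$, allowing $X'=X$. Then no vertex of $W_{X'}$ is within distance $a$ of $X$. Otherwise a prefix of $W_{X'}$ would be a shorter certified walk than the one found for $X$ in Step 2.

A reserve $X$ is thus at distance greater than $a$ from its own stem and from all later stems. The test in Phase 2 gives the same for earlier pieces. Hence $X$ contains no serving pebble. The end of its stem is within distance $a+1$ of some pebble of $X$, which proves Part 1.

For Part 2, let $q$ belong to a cluster $Y$. If $Y\not\subseteq F$, then $q$ is within distance $4\lambda+a$ of $V(\mathcal A)$. Otherwise, by maximality, $Y$ meets some $X\in\mathcal X$. Then $q$ is within distance $8\lambda$ of every pebble of $X$. If $X$ is a reserve, it is within distance $a+1$ of the end of its stem. If not, it is within distance $a$ of some piece of $\mathcal B$. That piece is a stem, because $X\subseteq F$. ∎

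The next lemma uses $\Lambda$ spare pebbles to fill a link and deliver $e$ pebbles to its anchor.

**Lemma 5.** *Let $(x_0,\dots,x_m)$ be a walk with $m\ge2a$. Suppose each position $i>2a$ holds one* regular *pebble, and $\Lambda$* extra *pebbles lie at positions $i\ge2a$. They can be rearranged so that position $0$ receives $e$ pebbles and every other position receives one. Regular pebbles move at most $\Lambda$, and extra pebbles at most $2\lambda$. If all extra pebbles lie at positions $i\ge2a+e$, none of them goes to position $0$.*

*Proof.* Sort the $m+e$ pebbles by position, with the regular pebble first in a tie. Send the pebble of rank $j$ to position $\max\{0,j-e\}$.

A pebble at position $i$ has rank at most $i-2a+\Lambda=i+e$, so its position does not increase. Its rank is at least $i-2a$ if it is regular, and at least $i-2a+1$ if it is extra. All the claims follow. ∎

**Theorem 3.** *For every fixed $\varepsilon>0$, a solution to Con-Max of measure at most $(9+\varepsilon)c^*+1$ can be computed in polynomial time. Moreover, Con-Max is $10$-approximable in polynomial time.*

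*Proof.* Move the serving pebbles of $\mathcal B$ to their positions. Then process all pieces except $(o)$, children before parents. For each piece we apply Lemma 5 to its link followed by all or part of the piece. This delivers $e$ pebbles to its anchor. There are three cases.

*Case 1: a stem.* Move its reserve to its end. Use these as the extra pebbles for the whole stem.

*Case 2: a lasso $W[y,z]$ with at least $K$ children anchored in $W[y+e,z]$.* These children have delivered at least $Ke\ge\Lambda$ pebbles. Use $\Lambda$ of them as the extra pebbles for the whole lasso. By the last claim of Lemma 5, none of them is passed on to the lasso's parent.

*Case 3: any other lasso $W[y,z]$.* Take $u$ as in (2). The piece $W[u+e,z]$ has at least $K(\Lambda+2a)$ positions and fewer than $K$ anchors. It therefore contains an interval $[x,x']$ of $\Lambda+2a$ positions with no anchor. We open the loop there.

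Move the pebbles at the first $\Lambda$ positions of this interval to $w_{x-1}$. Use them as the extra pebbles for the link followed by $W[y,x-1]$.

Next, extend $W[x+\Lambda,z+1]$ by a walk of exactly $2a$ steps from $w_{z+1}$ to $w_u$. Advance the pebbles at positions $x+\Lambda,\dots,z$ by $2a$ steps along this extended walk. They occupy $W[x'+1,z]$ and all of the connecting walk except its last position. That last vertex is $w_u$, which is already occupied because $y\le u<x$.

Only the positions in $[x,x']$ are vacated. Each is within distance $\Lambda$ of an occupied vertex.

*Feasibility.* Delivered pebbles that the parent does not use stay at their anchor. In all three cases, the vertices occupied by a piece and its link are connected to its anchor. They also include all anchors of its children. The occupied set is therefore connected. Finally, send each pebble that is neither serving nor in a reserve to the nearest vertex of this set.

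*Measure.* There are three kinds of pebbles.

- A serving pebble moves at most $a$ initially, at most $\Lambda+2\lambda$ when its piece is processed, and at most $2\lambda$ when the parent is processed. The total is at most $6\lambda+a+1$.
- A reserve pebble moves at most $4\lambda+a+1$ initially, at most $2\lambda$ in its stem, and at most $2\lambda$ in the parent.
- Any other pebble moves at most $\max\{4\lambda+a+\Lambda,\ 8\lambda+a+1\}$, by Lemma 4.

The measure is thus at most
$$8\lambda+a+1=9M+26h+1.$$
Taking $\delta=\min\{1,\varepsilon/26\}$ proves the first claim. For the second, take $\delta=1/27$. If $h=0$, then $26h+1=1\le M$. Otherwise $26h+1\le27h\le M$. ∎

### 4.2 Approximability of Con-Num

In the *node-weighted prize-collecting Steiner tree* problem, every vertex has a nonnegative cost and a nonnegative penalty. The task is to find a connected vertex set containing a given root that minimizes the costs inside it plus the penalties outside it. This problem has a polynomial-time $O(\log n)$-approximation [7].

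**Theorem 4.** *Con-Num is $O(\log n)$-approximable in polynomial time.*

*Proof.* Give a vertex cost $1$ if no pebble starts there, and cost $0$ otherwise. Its penalty is the number of pebbles starting there. The occupied set of an optimal solution has cost at most $c^*$ and penalty at most $c^*$. Trying every root, we obtain a connected set $S$ with cost $c_1$ and penalty $c_2$, where $c_1+c_2=O(\log n)\,c^*$.

Suppose $|S|\le k$. Keep one pebble on each initially occupied vertex of $S$. At least $c_1$ other pebbles remain, so we can fill the empty vertices of $S$. Then bring in any pebbles still outside $S$. At most $c_1+c_2$ pebbles move.

Suppose $|S|>k$. Choose a connected subset of $S$ with exactly $k$ vertices. Put one pebble on each, keeping a pebble in place wherever possible. The number of moved pebbles equals the number of initially empty vertices in this subset, which is at most $c_1$. ∎

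## 5 Conclusions

Assuming $\mathsf P\ne\mathsf{NP}$, the approximation threshold of Path-Max on unweighted graphs is $3$, and that of Con-Num is $\Theta(\log n)$. For Con-Max it lies between $3$ and $10$. Most of the loss in our analysis comes from pebbles that reach the network through two overlapping clusters, so a better choice of reserves is the natural next step.

It also remains open whether Path-Max admits a ratio of exactly $3$, and whether a ratio close to $3$ can be reached in a practical running time.
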